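# Oscillating Snowflakes: Universal Graph Embedding on the Real Line and Its Exact Fractal Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural snowflakes represent every $n$-vertex weighted graph isometrically by a distance $f(\|x-y\|)$ on $\mathbb R^d$ with an increasing profile $f$. They need $d=n-1$, and their triangle inequality is guaranteed only up to a factor $2^{O(n)}$. We show that if the profile may oscillate, then $d=1$ suffices, the triangle inequality is exact, and one profile serves all graphs up to scale.

We then determine how fractal a universal geometry has to be. A translation-invariant metric on $\mathbb R^d$ that agrees locally with the snowflake $\|x-y\|^\alpha$ can contain all $n$-vertex graphs with weights at least $1$ when $n<2d/\alpha$, and cannot when $n>2d/\alpha$. Among all compact metric spaces containing every $n$-point metric of diameter at most $1$, the least box dimension is exactly $(n-1)/2$. This is asymptotically half of what $\ell_\infty$ requires. We also find the exact trade-off between the box and Hausdorff dimensions of such spaces.

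## 1 Introduction

Latent graph inference places the nodes of a graph in a representation space and reads the edges off their distances. The choice of space limits which graphs can be inferred. Sáez de Ocáriz Borde and Kratsios (2024) showed that complete Riemannian manifolds miss even a five-vertex graph. They proposed *neural snowflakes*, trainable fractal-like distances $f(\|x-y\|)$, and proved that these accommodate every weighted graph isometrically. For $n$ vertices, the resulting space has up to $n-1$ coordinates and satisfies a $2^{O(n)}$-relaxed triangle inequality.

This raises two questions. Can a distance of the same form be universal and also be a metric? If fractality is the resource that buys universality, how much of it is needed?

**Contributions.** We construct a single metric $f(|x-y|)$ on $\mathbb R$ that contains every finite weighted graph up to scale (Theorem 1). We show that the local snowflake exponent $\alpha$ controls the capacity of translation-invariant metrics on $\mathbb R^d$, with a threshold at $2d/\alpha$ vertices (Theorem 2). We then drop all assumptions on the form of the metric and compute the least box dimension of a universal space, which is $(n-1)/2$ (Theorem 3).

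The lower bounds are volume counts that use only nearly equilateral metrics. The main work is to attain them for all metrics, including shortest-path metrics, in which many triangle inequalities are equalities.

## 2 Background

**Related Work.** Fréchet's map $v\mapsto(\rho(s,v))_s$ embeds every $n$-point metric $\rho$ in $\ell_\infty^n$. Wolfe (1967) lowered the dimension to $n-2$ for $n\ge4$. Petrov, Stolyarov and Zatitskiy (2010) lowered it to $n-c$ for any fixed $c$ and large $n$. Ball (1990) proved that $\ell_\infty$ requires $n-O(n^{3/4})$ dimensions. We know of no earlier universal metric space of box dimension at most $(1-c)n$ with $c>0$ fixed.

In representation learning, the isometric guarantee for neural snowflakes rests on Deza and Maehara (1990). The later neural spacetimes of Sáez de Ocáriz Borde et al. (2025) obtain isometry with a quasi-metric on $n$ spatial coordinates.

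Holsztyński (1978) constructed a continuous metric on $\mathbb R$ containing every finite metric space, without requiring translation invariance; see Ovchinnikov (2000). Cameron and Vershik (2006) constructed a translation-invariant metric on $\mathbb Z$ containing every finite metric space with rational distances. These are the closest precedents for Theorem 1.

The number $(n-1)/2$ appears in Moon's (1965) counting bound for induced-universal graphs, and our lower bounds are its continuous analogue. Distance labelings save a factor of two by storing each distance at only one endpoint, but their decoder need not be a metric on the set of labels. For unweighted graphs, Alstrup et al. (2016) obtain labels of $(\frac12\log_2 3+o(1))n$ bits. The isometric-universal graphs of Esperet, Gavoille and Groenland (2021), which do carry a metric, have $3^{n+o(n)}$ vertices and so use twice as many bits. We remove this factor of two in the regime of fixed $n$ and increasing precision.

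**Graphs.** Graphs are finite and connected, with positive edge weights and shortest-path metric $d_G$. Every finite metric space arises this way. We write $[n]=\{1,\dots,n\}$. A compact metric space is *$n$-universal* if it contains an isometric copy of every $n$-point metric space of diameter at most $1$.

**Invariant Metrics.** A translation-invariant metric on $\mathbb R^d$ has the form $F(x-y)$, where $F$ is non-negative, even, subadditive, and zero only at the origin. The classical snowflakes are $F(x)=\|x\|^\alpha$ with $0<\alpha\le1$ and $\|\cdot\|$ Euclidean. For $d=1$, every invariant metric has the radial form $f(|x-y|)$.

**Fractal Dimensions.** Let $N(Z,\varepsilon)$ be the least number of sets of diameter at most $\varepsilon$ that cover $Z$. The (upper) box dimension is
$$\dim_B Z=\limsup_{\varepsilon\to0}\frac{\log N(Z,\varepsilon)}{\log(1/\varepsilon)}.$$
It measures the number of bits needed to store a point, per bit of accuracy. The Hausdorff dimension $\dim_H Z$ is at most the corresponding lower limit. Logarithms are to base $2$.

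## 3 Halving the Fréchet Coordinates

Fréchet's map stores every distance twice, once at each endpoint. Deleting one copy destroys the triangle inequality.

**Example 1.** Let vertices $1,2,3$ store $\rho(1,2)$, $\rho(2,3)$, $\rho(1,3)$ respectively, and consider the stored values $1,1,3$. Any two of these labels occur together in some metric. A space containing all three labels would therefore have a triangle with sides $1,1,3$.

We keep both copies and halve their length. Split a distance into two digits $a,b$. The Fréchet coordinate with source $s$ records only $a+sb$. The coordinates with sources $u$ and $v$ then determine both digits of $\rho(u,v)$.

This is a Reed–Solomon code of dimension two, used as in the product-matrix storage codes of Rashmi, Shah and Kumar (2011). Its use here is that *both coordinates telescope along a geodesic from $u$ to $v$*. Together they determine the length of a geodesic even when its edges come from different graphs.

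### 3.1 The Code

Fix $n\ge2$. The pseudometrics on $[n]$ form a rational polyhedral cone. By Gordan's lemma, the integer points of such a cone form a finitely generated monoid. Let $\mu_1,\dots,\mu_K$ be non-zero generators, and put
$$\rho_\lambda=\sum_{k=1}^K\lambda_k\mu_k,\qquad A=\sum_{k=1}^K\max\mu_k .$$
Every pseudometric is $\rho_\lambda$ for some $\lambda\in[0,\infty)^K$, and $\lambda$ can be taken integral if the pseudometric is. Moreover, $\|\lambda\|_\infty\le\max\rho_\lambda\le A\|\lambda\|_\infty$.

**Digits.** Set $B_j=2^jA$, $\delta_0=1/A$ and $\delta_j=\delta_{j-1}/B_j^2$. Then
$$A\delta_0=1,\qquad A\delta_{j+1}\le\delta_j,\qquad \log(1/\delta_J)=J^2+O_n(J).\tag{1}$$
Rounding each entry of $\lambda$ down to multiples of $\delta_0,\delta_1,\dots$ gives, for every $I\ge0$,
$$\lambda=\delta_0z+\sum_{j=1}^I\delta_j(B_ja_j+b_j)+r_I,\tag{2}$$
where $z\in\mathbb Z_{\ge0}^K$, $a_j,b_j\in\{0,\dots,B_j-1\}^K$ and $r_I\in[0,\delta_I)^K$. Because we expand the coefficients, each digit $\rho_{a_j},\rho_{b_j}$ of the distance matrix is itself a pseudometric.

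**Codes.** The *level-$j$ code* of a vertex $v$ is
$$c_j(\lambda,v)=\big(\rho_{a_j}(s,v)+s\,\rho_{b_j}(s,v)\big)_{s\in[n]}\in\mathbb Z^n .$$
Its entries lie in $[0,R_j]$, where $R_j=(n+1)AB_j$. Its $v$-th entry is zero.

**Tags.** Paths that are almost geodesic need a little more information. Let $S_j\subseteq[K]$ be the union of the supports of $a_1,b_1,\dots,a_j,b_j$, with $S_{-1}=S_0=\varnothing$. Call level $j\ge1$ *exposed* if $S_j\ne S_{j-2}$. The *tag* $\tau_j(\lambda)$ is $(a_j,b_j)$ at an exposed level and a blank symbol otherwise. Each $\lambda$ has at most $2K$ exposed levels, and $\tau_1,\dots,\tau_j$ determine $S_j$.

### 3.2 Mixing Different Graphs

A *mixed walk* consists of vertices $u=v_0,v_1,\dots,v_m=v$ with $u\ne v$, together with vectors $\lambda^0,\dots,\lambda^m\in[0,\infty)^K$. Its $i$-th step is measured in $\rho_{\lambda^i}$, and its total length is compared with $\rho_{\lambda^0}(u,v)$. It is *balanced at level $j$* if
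$$\sum_{i=1}^m\big(c_j(\lambda^i,v_i)-c_j(\lambda^i,v_{i-1})\big)=c_j(\lambda^0,v)-c_j(\lambda^0,u).\tag{3}$$

**Proposition 1 (No Shortcuts).** *Let $J\ge0$. Suppose that a mixed walk is balanced at levels $1,\dots,J$, and that $\lambda^0,\dots,\lambda^m$ have the same $z$ and the same tags $\tau_1,\dots,\tau_J$. Then*
$$\sum_{i=1}^m\rho_{\lambda^i}(v_{i-1},v_i)\ \ge\ \rho_{\lambda^0}(u,v)-A\delta_J .$$

The error does not depend on the number of steps. This lets us glue all $n$-point metrics together without shortening any of their distances.

## 4 Representation Guarantees

We first treat distances of the form used by neural snowflakes, then translation-invariant metrics, and finally arbitrary compact metric spaces. All proofs are in Appendix A.

### 4.1 Universal Graph Embedding

#### 4.1.1 Monotone or Multidimensional Radial Metrics Are Not Universal

The expander argument of Linial, London and Rabinovich (1995) adapts to leave only one place to look.

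**Proposition 2 (Obstruction to Radial Metrics).** *There are $c>0$ and $n$-vertex graphs $G$, with $n$ arbitrarily large, for which the following holds. Let $f(\|x-y\|)$ be a metric on $\mathbb R^d$, where $d\ge2$ or $f$ is non-decreasing. If points $x_v\in\mathbb R^d$ satisfy*
$$d_G(u,v)\le f(\|x_u-x_v\|)\le L\,d_G(u,v)\quad\text{for all }u,v,$$
*then $L\ge c\log n$.*

#### 4.1.2 An Oscillating Metric on the Line Is Universal

**Theorem 1 (Universal Embedding in One Dimension).** *There is a continuous $f:[0,\infty)\to[0,\infty)$ such that $f(|x-y|)$ is a metric inducing the usual topology of $\mathbb R$, with the following property. Let $G$ be a weighted graph with $n\ge2$ vertices $V\subset\mathbb R^D$ and least edge weight $w$. Then some ReLU MLP $\mathcal E:\mathbb R^D\to\mathbb R$, with one hidden layer of width $n-1$, satisfies*
$$d_G(u,v)=w\,f\big(|\mathcal E(u)-\mathcal E(v)|\big)\quad\text{for all }u,v\in V.$$

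**Comparison: Neural Snowflakes.** A strictly increasing profile must represent the unweighted complete graph by a regular simplex, so it needs $d\ge n-1$. Theorem 1 reduces both the number of coordinates and the triangle constant to $1$. The only parameter of the geometry that depends on the graph is the scale $w$.

### 4.2 The Capacity of a Snowflake Exponent

The cost of using few coordinates is roughness at small scales. The next theorem gives the exchange rate.

**Theorem 2 (Capacity Threshold).** *Let $d\ge1$, $n\ge2$ and $0<\alpha\le1$.*

1. *If $n<2d/\alpha$, there is a metric $F(x-y)$ on $\mathbb R^d$, inducing the usual topology and satisfying $F(x)=\|x\|^\alpha$ for $\|x\|\le1$, in which every $n$-vertex graph with weights at least $1$ embeds isometrically.*
2. *Let $n>2d/\alpha$, and let $F(x-y)$ be any metric with $F(x)=O(\|x\|^\alpha)$ near $0$. For almost every choice of weights in $[1,2]$, the complete graph on $n$ vertices has no isometric embedding in it.*

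On the line, the critical Hölder exponent of the profile is therefore $2/n$. At the other extreme, $\alpha=1$ gives a locally Euclidean metric on $\mathbb R^{\lfloor n/2\rfloor+1}$ containing all these graphs. The Riemannian obstruction does not apply, because the metric is not required to be a length metric.

### 4.3 The Least Dimension of Any Universal Geometry

**Theorem 3 (Optimal Fractal Dimension).** *Let $n\ge2$ and $0\le h\le H$. An $n$-universal space $Z$ with $\dim_H Z\le h$ and $\dim_B Z\le H$ exists if and only if*
$$h+(n-1)H\ \ge\ \binom n2 .$$
*In particular, the least box dimension of an $n$-universal space is $(n-1)/2$. It is attained by a space satisfying*
$$N(Z,\varepsilon)\le\varepsilon^{-(n-1)/2}\,2^{O_n(\sqrt{\log(1/\varepsilon)})}\qquad(0<\varepsilon\le\tfrac12).$$

For example, a universal space can have Hausdorff dimension zero, and its least possible box dimension is then $n/2$. The construction also has a finite form.

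**Corollary 1 (Finite Universal Spaces).** *For integers $n,W\ge2$, let $U(n,W)$ be the least size of a metric space containing every $n$-point metric with distances in $\{1,\dots,W\}$. Then*
$$(W/2)^{(n-1)/2}\le U(n,W)\le W^{(n-1)/2}\,2^{O_n(\sqrt{\log W})}.$$

*Table 1: Spaces containing all $n$-vertex weighted graphs isometrically, under the normalizations stated above.*

| Geometry | Coordinates | Local box dimension | Triangle constant |
|---|---|---|---|
| Neural snowflake | $n-1$ | not a metric | $2^{O(n)}$ |
| $\ell_\infty$ | $n-o(n)$ | $n-o(n)$ | $1$ |
| Theorem 2, $\alpha=1$ | $\lfloor n/2\rfloor+1$ | $\lfloor n/2\rfloor+1$ | $1$ |
| Theorem 2, $d=1$ | $1$ | any number above $n/2$ | $1$ |
| Theorem 3 | abstract space | $(n-1)/2$ | $1$ |

## 5 Conclusion

Dropping monotonicity turns the universal quasi-metrics of the neural snowflake model into a universal metric on the line. The necessary fractal dimension is the one predicted by counting parameters. The $\binom n2$ distances are shared among $n$ points in general, and among $n-1$ differences in the translation-invariant case. Enforcing the triangle inequality on the whole representation space adds nothing to this dimension.

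Three questions remain open. We do not settle the boundary case $n=2d/\alpha$. We do not know whether the threshold in Theorem 2 persists when arbitrarily small weights must be represented without rescaling. We also do not know whether the subpolynomial factor in Theorem 3 is necessary.

Our results concern representational capacity. The profiles are not finite networks, the constants grow quickly with $n$, and we make no claim about training.

## Appendix A: Proofs

Implicit constants in A.1–A.3 may depend on $n$ and $d$.

### A.1 Lemmata

**Proof of Proposition 1.** Let $\Delta$ be the length of the walk minus $\rho_{\lambda^0}(u,v)$. Define the slack of the $k$-th generator by
$$\sigma_k=\sum_{i=1}^m\mu_k(v_{i-1},v_i)-\mu_k(u,v).$$
It is a non-negative integer. Write $a^i_j,b^i_j$ for the digits of $\lambda^i$, and put
$$X_j=\sum_{i=1}^m\rho_{a_j^i}(v_{i-1},v_i)-\rho_{a_j^0}(u,v),\qquad Y_j=\sum_{i=1}^m\rho_{b_j^i}(v_{i-1},v_i)-\rho_{b_j^0}(u,v).$$

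Substitute (2) into $\Delta$. The common vector $z$ contributes $\delta_0\langle z,\sigma\rangle\ge0$. The remainders of $\lambda^1,\dots,\lambda^m$ contribute non-negatively, and that of $\lambda^0$ contributes at least $-A\delta_I$. Hence, for every $I\ge0$,
$$\Delta\ge\sum_{j=1}^I\delta_j(B_jX_j+Y_j)-A\delta_I.\tag{4}$$
Since the tags agree, the sets $S_j$ with $j\le J$ are common to all the $\lambda^i$.

*Step 1: Levels without slack.* Suppose that $1\le j\le J$ and $\sigma_k=0$ for all $k\in S_j$. For each such $k$ and each $i$,
$$\mu_k(u,v_i)-\mu_k(u,v_{i-1})=\mu_k(v_{i-1},v_i)=\mu_k(v,v_{i-1})-\mu_k(v,v_i).$$
Indeed, each outer expression is at most the middle one, and all three sum over $i$ to $\mu_k(u,v)$.

All level-$j$ digits are supported in $S_j$. Coordinates $u$ and $v$ of (3) therefore read
$$X_j+uY_j=0,\qquad X_j+vY_j=0.$$
Since $u\neq v$, we get $X_j=Y_j=0$. If the supposition holds at every level up to $J$, then (4) with $I=J$ finishes the proof.

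*Step 2: The first level with slack.* Otherwise, let $j\le J$ be least such that some $k\in S_j$ has $\sigma_k\ge1$. All earlier terms in (4) vanish by Step 1. Also $k\notin S_{j-1}$, so levels $j$ and $j+1$ are exposed.

At an exposed level $l\le J$, all the $\lambda^i$ have the same digits. Thus $X_l=\langle a_l,\sigma\rangle\ge0$ and $Y_l=\langle b_l,\sigma\rangle\ge0$. Since $k$ lies in the support of $a_j$ or $b_j$, we have $B_jX_j+Y_j\ge1$.

If $j=J$, apply (4) with $I=J$. If $j<J$, apply it with $I=j+1$ to get $\Delta\ge\delta_j-A\delta_{j+1}\ge0$. ∎

The next lemma writes the codes into $\mathbb R^d$, with enough space between digits to prevent carries.

**Lemma 1 (Positional Encoding).** *There are points $\psi(\lambda,v)\in[0,1]^d$ and numbers $\eta_J=2^{-nJ^2/(2d)+O(J)}$ with the following property. If a mixed walk has $m\le n-1$ steps and its first unbalanced level is $J+1$, then*
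$$\Big\|\sum_{i=1}^m\big(\psi(\lambda^i,v_i)-\psi(\lambda^i,v_{i-1})\big)-\big(\psi(\lambda^0,v)-\psi(\lambda^0,u)\big)\Big\|\ge\eta_J .$$

**Proof.** For $r\in[d]$, list the entries of $c_r(\lambda,v),c_{r+d}(\lambda,v),\dots$ in order as $y_1,y_2,\dots$. Give position $l$ the radix $q_l=4nR_j$, where $j$ is the level it came from. Put $P_0=1$, $P_l=P_{l-1}/q_l$, and $\psi_r(\lambda,v)=\sum_l y_lP_l$. For every $l\ge0$,
$$0\le\sum_{l'>l}y_{l'}P_{l'}\le\frac1{4n}\sum_{l'>l}P_{l'-1}\le\frac{P_l}{2n}.\tag{5}$$
In particular, $\psi_r\in[0,1]$.

Take the coordinate $r\equiv J+1\pmod d$ of the signed sum in the statement, and add it position by position. The first position $l$ with a non-zero digit sum belongs to level $J+1$. That sum is an integer, so it contributes at least $P_l$ in absolute value. By (5), the later positions of the $m+1\le n$ differences contribute at most $P_l/2$ in total. The norm is therefore at least
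$$\eta_J:=\frac12\prod_{\substack{1\le j\le J+1\\ j\equiv J+1\ (\mathrm{mod}\ d)}}(4nR_j)^{-n}.$$
The estimate for $\eta_J$ follows from $\log(4nR_j)=j+O(1)$. ∎

### A.2 Proofs of Theorems 1 and 2

Both existence statements follow from one construction.

**Proposition 3 (Prescribed Local Geometry).** *Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave, increasing and unbounded, with $\omega(0)=0$ and $\omega(1)=1$. Put*
$$\alpha=\limsup_{t\to0}\frac{\log\omega(t)}{\log t}.$$
*There is a metric $F(x-y)$ on $\mathbb R^d$ with*
$$\min\{1,\omega(\|x\|)\}\le F(x)\le\omega(\|x\|)\tag{6}$$
*that contains every $n$-point metric whose non-zero distances are at least $1$, simultaneously for all $n\ge2$ with $n\alpha<2d$.*

**Proof.** *Step 1: Countably many classes.* For each such $n$, choose $\beta$ with $\alpha<\beta<2d/n$. Then $\omega(t)\ge t^\beta$ for small $t$. By (1) and Lemma 1, there is $J_n$ such that
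$$\omega(\eta_J)\ge A\delta_J\qquad(J\ge J_n).\tag{7}$$

Call $\lambda$ *admissible* if $\rho_\lambda(u,v)\ge1$ for all $u\ne v$. Here each $\lambda$ is understood to carry its value of $n$. Let $J(\lambda)$ be the least integer $J\ge J_n$ beyond which no level is exposed. The *class* of an admissible $\lambda$ is
$$\gamma(\lambda)=\big(n,\ J(\lambda),\ z,\ (a_j,b_j)_{j\le J(\lambda)}\big).$$

There are countably many classes. Members of one class have the same tags at every level, and the same codes at levels up to $J_n$. Their distances are at most $M_\gamma:=\max\rho_{\delta_0z}+1$.

*Step 2: Placing the points.* Enumerate the pairs (class, vertex) as $l=1,2,\dots$. Let $M_l$ be the largest $M_\gamma$ among the first $l$ pairs. Choose *anchors* $p_l\in\mathbb R^d$ successively so that
$$\|p_l\|\ge\omega^{-1}(M_l)+2(M_l+1)\Big(\sqrt d+\max_{l'<l}\|p_{l'}\|\Big),\tag{8}$$
where the empty maximum is $0$. Set $x(\lambda,v)=p_{(\gamma(\lambda),v)}+\psi(\lambda,v)$.

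*Step 3: The metric.* A *move* is a triple $(\lambda,u,v)$ with $\lambda$ admissible and $u\ne v$. Its displacement is $g=x(\lambda,v)-x(\lambda,u)$, and its cost is $\ell=\rho_\lambda(u,v)\ge1$. Following Graev's (1948) construction of invariant metrics, define
$$F(x)=\inf\Big\{\sum_{i=1}^m\ell_i+\omega\Big(\Big\|x-\sum_{i=1}^mg_i\Big\|\Big)\Big\},$$
where the infimum is over finite, possibly empty, lists of moves.

Reversing moves shows that $F$ is even. Concatenating lists shows that $F$ is subadditive, because $\omega(\|\cdot\|)$ is. The empty list costs $\omega(\|x\|)$ and every other list costs at least $1$. This gives (6), so $F(x-y)$ is a metric.

*Step 4: No move can be shortened.* Fix a move $(\lambda^0,u,v)$ of class $\gamma$, displacement $g_0$ and cost $\ell_0$. Clearly $F(g_0)\le\ell_0$. Suppose that some list of moves satisfies
$$\sum_{i=1}^m\ell_i+\omega(\|e\|)<\ell_0,\qquad\text{where } e=\sum_{i=1}^m g_i-g_0.\tag{9}$$
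Then $m<\ell_0\le M_\gamma$. Expand $e$ as a signed sum of $2(m+1)$ anchors and $2(m+1)$ values of $\psi$.

Suppose an anchor of class $\gamma$ has a non-zero net coefficient. Let $l$ be the largest index of any anchor with a non-zero net coefficient. Then $M_l\ge M_\gamma$, and (8) gives $\omega(\|e\|)\ge M_l\ge\ell_0$. This contradicts (9).

So all anchors of class $\gamma$ cancel. The listed moves of class $\gamma$, viewed as arcs on $[n]$, thus form a unit flow from $u$ to $v$, and they contain a simple directed path from $u$ to $v$. By Proposition 1 with $J=0$, this path costs at least $\ell_0-1$. Any further move costs at least $1$, so by (9) the list consists of this path alone.

The path is a mixed walk with $m\le n-1$ steps, and $e$ is the signed sum in Lemma 1. If the walk is balanced at every level, then Proposition 1 with $J\to\infty$ gives $\sum_i\ell_i\ge\ell_0$, contradicting (9).

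Otherwise, let $J+1$ be its first unbalanced level. Up to level $J_n$ the codes are common, so (3) holds there by telescoping. Hence $J\ge J_n$. Proposition 1, Lemma 1 and (7) now give
$$\sum_{i=1}^m\ell_i+\omega(\|e\|)\ge(\ell_0-A\delta_J)+\omega(\eta_J)\ge\ell_0,$$
again contradicting (9).

Thus $F(g_0)=\ell_0$ for every move. Equivalently, $v\mapsto x(\lambda,v)$ is isometric for every admissible $\lambda$. ∎

By (6), $F(x)=\omega(\|x\|)$ on the unit ball and $F\ge1$ outside it. Hence $F$ induces the usual topology. It is continuous because $|F(x)-F(y)|\le\omega(\|x-y\|)$.

**Proof of Theorem 1.** Apply Proposition 3 with $d=1$ and $\omega(t)=\sum_{k\ge1}2^{-k}t^{1/k}$. Since $\omega(t)\ge2^{-k}t^{1/k}$ for every $k$, we have $\alpha=0$, so every $n$ is allowed. Let $f$ be the restriction of $F$ to $[0,\infty)$. The metric $d_G/w$ has non-zero distances at least $1$, so it is realized by points $x_v\in\mathbb R$.

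Choose a linear functional $\varphi$ that is injective on $V$, with values $t_1<\dots<t_n$. The piecewise linear interpolant of the pairs $(\varphi(v),x_v)$ can be written on $[t_1,t_n]$ as
$$t\mapsto\kappa_0+\sum_{i=1}^{n-1}\kappa_i\operatorname{ReLU}(t-t_i).$$
Composing it with $\varphi$ gives $\mathcal E$. ∎

**Proof of Theorem 2.** For the first part, apply Proposition 3 with $\omega(t)=t^\alpha$.

For the second part, translate any embedding so that $x_n=0$. The realizable distance vectors then lie in the image of the map
$$(x_1,\dots,x_{n-1})\mapsto\big(F(x_u-x_v)\big)_{u<v}\in\mathbb R^{\binom n2}.$$
This map is locally $\alpha$-Hölder, since $|F(x)-F(y)|\le F(x-y)$.

Divide a unit cube of the domain into $\varepsilon^{-d(n-1)}$ cubes of side $\varepsilon$. Its image has volume at most $C\varepsilon^{\alpha\binom n2-d(n-1)}$, with $C$ independent of small $\varepsilon$. This tends to zero when $n\alpha>2d$, so the whole image is a null set. Finally, every choice of weights in $[1,2]$ on the complete graph is its own shortest-path metric. ∎

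### A.3 Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** *Step 1: Necessity.* Let $T=\binom n2$ and suppose that $h+(n-1)H<T$. Choose $H'>H$ such that $h':=T-(n-1)H'>h$.

If $\dim_B Z\le H$, then $N(Z,\varepsilon)\le C\varepsilon^{-H'}$ for all $\varepsilon\le1$. If also $\dim_H Z\le h$, we can cover $Z$ by sets $U_i$ of diameters at most $\varepsilon_i\in(0,1]$, with $\sum_i\varepsilon_i^{h'}$ arbitrarily small.

Cover each $U_i\times Z^{n-1}$ by at most $(C\varepsilon_i^{-H'})^{n-1}$ products of sets of diameter at most $\varepsilon_i$. On one such product, each pairwise distance ranges over an interval of length at most $2\varepsilon_i$. The distance vectors realized in $Z$ therefore have volume at most $2^TC^{n-1}\sum_i\varepsilon_i^{h'}$, and so form a null set. An $n$-universal space must realize all of $[\frac12,1]^T$, so $Z$ is not $n$-universal.

*Step 2: A space of words.* Fix a schedule $o_1,o_2,\dots\in\{0\}\cup[n]$, to be chosen below, and put $c_j(\lambda,0)=0$. For $\lambda\in[0,1]^K$ and $v\in[n]$, define the infinite word $\xi(\lambda,v)$ by
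$$\xi_0=(v,z),\qquad \xi_j=\big(\tau_j(\lambda),\ c_j(\lambda,v)-c_j(\lambda,o_j)\big)\quad(j\ge1).$$
Each letter has finitely many possible values. Let $\Omega$ be the closure of the set of these words in the product of the alphabets.

Put $\theta(\xi,\xi')=1$ if the words differ in letter $0$, and $\theta(\xi,\xi')=A\delta_J$ if they first differ in letter $J+1$. Then $(\Omega,\theta)$ is a compact ultrametric space.

We allow two kinds of step in $\Omega$. A *jump* joins any two words at cost $\theta$. An *edge* joins $\xi(\lambda,u)$ to $\xi(\lambda,v)$ at cost $\rho_\lambda(u,v)$. Let $d_Z$ be the infimal cost of a finite chain of steps, and let $Z$ be the metric quotient of $(\Omega,d_Z)$. It is a $1$-Lipschitz image of $(\Omega,\theta)$, and hence compact.

*Step 3: Universality.* Let $\rho_{\lambda^0}$ have diameter at most $1$, so that $\lambda^0\in[0,1]^K$. Let $u\ne v$, and consider a chain from $\xi(\lambda^0,u)$ to $\xi(\lambda^0,v)$. We show that it costs at least $\rho_{\lambda^0}(u,v)$.

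By merging consecutive jumps and inserting trivial ones, we may assume that jumps and edges alternate, beginning and ending with a jump. A jump that changes letter $0$ already costs $1$, so assume there is none.

Suppose all jumps preserve letters $0,\dots,J$. The edges then form a mixed walk from $u$ to $v$ whose vectors, including $\lambda^0$, share $z$ and $\tau_1,\dots,\tau_J$. For $j\le J$, the vector parts of the $j$-th letters telescope along the chain. The shift $c_j(\lambda,o_j)$ cancels within each edge, so this telescoping is exactly (3). By Proposition 1, the edges cost at least $\rho_{\lambda^0}(u,v)-A\delta_J$.

If there is a largest such $J$, then some jump costs $A\delta_J$ and makes up the difference. Otherwise, let $J\to\infty$. In both cases the claim follows. The single edge gives the reverse inequality, so $v\mapsto\xi(\lambda^0,v)$ is isometric and $Z$ is $n$-universal.

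*Step 4: Counting prefixes.* Let $Z_v$ be the image in $Z$ of the words whose letter $0$ names the vertex $v$. Let $N_J(v)$ be the number of their prefixes $(\xi_0,\dots,\xi_J)$. Then $N(Z_v,A\delta_J)\le N_J(v)$.

There are at most $(A+1)^K$ choices of $z$. At most $2K$ levels are exposed, so there are at most $(1+JB_J^{2K})^{2K}=2^{O(J)}$ tag sequences. The vector at level $j$ has integer entries in $[-R_j,R_j]$, and the number of entries that can be non-zero is at most
$$k_j(v)=\begin{cases}n-1&\text{if }o_j=0,\\ 0&\text{if }o_j=v,\\ n&\text{otherwise.}\end{cases}$$
Since $\log(2R_j+1)=j+O(1)$, we obtain
$$\log N_J(v)\le\sum_{j=1}^J j\,k_j(v)+O(J).\tag{10}$$

For $A\delta_J\le\varepsilon<A\delta_{J-1}$, (1) gives $\log(1/\varepsilon)=J^2+O(J)$. With the schedule $o_j\equiv0$, the right side of (10) is $\frac{n-1}2J^2+O(J)$. This proves the stated covering bound.

*Step 5: Trading box dimension for Hausdorff dimension.* If $h\ge(n-1)/2$, the space from Step 4 suffices, since $H\ge h$. Otherwise put $t=1-2h/(n-1)\in(0,1]$. The hypothesis on $h$ and $H$ becomes $H\ge(n-1+t)/2$.

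We use the standard device of rapidly growing blocks of digits (Falconer, 1990, Chapter 7). Call level $j$ *shifted* if $\lfloor tj\rfloor>\lfloor t(j-1)\rfloor$. At unshifted levels, set $o_j=0$. At a shifted level with $q!\le j<(q+1)!$, choose $o_j\in[n]$ congruent to $q$ modulo $n$.

Exactly $\lfloor tJ\rfloor$ levels up to $J$ are shifted, so by partial summation their indices sum to $tJ^2/2+O(J)$. Thus (10) is at most $\frac{n-1+t}{2}J^2+O(J)$ for every $v$, which gives $\dim_B Z\le H$.

Now fix $v$ and take $J=(q+1)!-1$ with $q\equiv v\pmod n$ and $q\to\infty$. The levels below $q!$ contribute $o(J^2)$ to (10), and the later shifted levels contribute nothing to its sum. Hence
$$\log N_J(v)\le\tfrac{(1-t)(n-1)}2J^2+o(J^2)=hJ^2+o(J^2).$$
So $\dim_H Z_v\le h$ for each $v$, and therefore $\dim_H Z\le h$.

Finally, every $Z$ satisfies $\dim_H Z\le\dim_B Z$. Taking $h=H=\dim_B Z$ in Step 1 shows that $(n-1)/2$ is the least possible box dimension. ∎

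**Proof of Corollary 1.** Every assignment of integers in $[W/2,W]$ to the pairs of $[n]$ is a metric. Hence $U(n,W)^n\ge(W/2)^{\binom n2}$.

For the upper bound, use the space $Z$ with $o_j\equiv0$. Let $J\ge1$ be least with $\delta_JW\le1$, so that $J^2=\log W+O(\sqrt{\log W})$. An integer metric $\rho\le W$ equals $\rho_\nu$ for some $\nu\in\mathbb Z_{\ge0}^K$. Put $\lambda=\delta_J\nu$. By Step 3, the words $\xi(\lambda,v)$ realize $\delta_J\rho$.

All digits of $\lambda$ after level $J$ vanish, so each of these words is determined by its letters $0,\dots,J$. By (10), as $\rho$ varies there are at most
$$2^{(n-1)J^2/2+O(J)}=W^{(n-1)/2}\,2^{O(\sqrt{\log W})}$$
such words. Their image in $Z$, with the metric $d_Z/\delta_J$, is the required space. ∎

### A.4 Proof of the Impossibility Result

**Proof of Proposition 2.** We first show that
$$f(s)\le kf(t)\qquad\text{for all integers }k\ge2\text{ and }0\le s\le kt.\tag{11}$$
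If $f$ is non-decreasing, then $f(s)\le f(kt)\le kf(t)$. If $d\ge2$, the sums of $k$ planar vectors of length $t$ form a connected set that contains vectors of lengths $0$ and $kt$. It therefore contains a vector of length $s$, and the triangle inequality gives (11).

We use the following standard property of expanders, as in Linial, London and Rabinovich (1995). There are an absolute constant $C$ and arbitrarily large connected $3$-regular graphs such that every placement of their $n$ vertices in a Euclidean space satisfies
$$\frac1{n^2}\sum_{u,v}\|x_u-x_v\|^2\le Ct^2,$$
where $t$ is the greatest Euclidean length of an edge.

Fix an integer $k\ge\max\{2,\sqrt{2C}\}$. At least half of the ordered pairs satisfy $\|x_u-x_v\|\le kt$. A graph ball of radius $r$ has at most $3\cdot2^r$ vertices, so one of these pairs has $d_G(u,v)\ge\log n-3$. Since $t$ is the length of an edge, $f(t)\le L$. By (11),
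$$\log n-3\le f(\|x_u-x_v\|)\le kf(t)\le kL,$$
which proves the claim. ∎
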